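# Waste Thresholds for Random Orthogonal Packing and Its One-Dimensional LP Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Belov, Kartak, Rohling and Scheithauer tested bounds for the Orthogonal Packing Problem on random instances in which $n$ boxes have to fill a cube up to a prescribed waste fraction $e$. We analyse the continuous version of their generator (real sizes, no minimal volume) for fixed dimension $d\ge2$, fixed maximal side ratio $r>1$, and $n\to\infty$. With high probability, the instances become feasible at $e=n^{-2/d}$, up to polylogarithmic factors. Guillotine packings need at least $n^{-1/(d-1)}$, up to such factors. The bar LP relaxation, with or without probing, and the volume bound with optimal conservative scales prove infeasibility only up to $e=\exp(-n^{1/d+o(1)})$. The slice LP relaxation does so only up to $e=\exp(-n^{1-1/d+o(1)})$. Both exponents are exact.

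**Keywords:** packing, relaxation, conservative scales, probing, probabilistic analysis

## 1 Introduction

Let $n$ boxes (items) $i\in I=\{1,\dots,n\}$ have sizes $w_i=(w_i^1,\dots,w_i^d)$, volumes $v_i$ and total volume $V$. In the Orthogonal Packing Problem (OPP) we have to decide whether they can be translated into a given container so that their interiors are disjoint. Our container is a cube of side $W$, and $e=1-V/W^d$ is the *waste*.

Belov, Kartak, Rohling and Scheithauer [BKRS09, Section 5.3] compared several proofs of infeasibility on random 3D instances with prescribed waste. The bar relaxation clearly outperformed the slice relaxation. All bounds solved fewer instances as $n$ grew, and none for $n=100$. The authors left undecided whether the bounds become weaker or the instances become feasible. We determine asymptotically how much waste their bounds can handle, and how much any bound could handle.

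### 1.1 Random instances

The generator of [BKRS09] cuts the total item volume at uniform random points. It chooses the logarithms of the sides of each item uniformly, given its volume and a maximal ratio $r$ between its sides. We omit the rounding to integers and the rejection of very small volumes and of oversized items.

After scaling, the model is as follows. Put $v(x)=\prod_kx_k$. The vectors $w_1,\dots,w_n$ are independent with density
$$\kappa\exp(-v(x))\quad\text{on}\quad\Gamma=\{x>0:\ \max_kx_k\le r\min_kx_k\},\tag{1}$$
where $\kappa$ is the normalizing constant. The instance OPP$(n,e)$ has $W=(V/(1-e))^{1/d}$. In logarithmic coordinates one sees that $v_i$ is exponential with mean 1 and independent of the uniformly distributed shape. Hence the $v_i/V$ are uniform spacings, as in the generator.

Throughout, $d\ge2$ and $r>1$ are fixed, $n$ is large, and $\lambda=\ln n$. Constants, including those called $C$, depend only on $d$ and $r$. "W.h.p." means with probability tending to 1. We call the items *typical* if
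$$n/2\le V\le2n,\qquad\sum_i|\ln v_i|\le2n,\qquad\max_iv_i\le20\lambda,\tag{2}$$
and at most $n/\lambda$ items have a side shorter than $1/\lambda$. Since $v_i^{1/d}/r\le w_i^k\le rv_i^{1/d}$, the items are typical w.h.p., and then all sides are at most $\lambda$.

### 1.2 Relaxations and bounds

Let $K$ be a set of $j$ axes, $1\le j<d$. Put
$$s_i=\prod_{k\in K}w_i^k,\qquad c_i=v_i/s_i,\qquad B=W^j.$$
We write $s(S)=\sum_{i\in S}s_i$, and similarly for other vectors. A *pattern* is a set $S\subseteq I$ with $s(S)\le B$. The relaxation LP$(K)$ asks for $x_S\ge0$, indexed by patterns, with
$$\sum_{S\ni i}x_S=c_i\quad(i\in I),\qquad\sum_Sx_S\le W^{d-j}.\tag{3}$$
For $j=1$ this is the binary *bar* LP relaxation of [BKRS09], and for $j=d-1$ it is the *slice* LP relaxation.

*Probing* [BKRS09, Section 4] tentatively declares the projections of two items on one axis disjoint. This forbids the pair in the bar patterns of the other axes. A variable is fixed permanently only after some LP has become infeasible. The bar LP was later embedded in an exact algorithm [BR13].

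A *conservative scale* for axis $k$ is a vector $\pi^k\ge0$ with $\pi^k(S)\le W$ whenever $w^k(S)\le W$. An instance is infeasible if some conservative scales violate the *volume bound* [FS04]
$$\sum_i\prod_k\pi_i^k\le W^d.\tag{4}$$
This covers all dual-feasible functions, including data-dependent ones. For the optimization of scales, see [CM09, BKRS13].

The probabilistic analysis of multidimensional packing has mostly treated items comparable in size to the container. For sides uniform on $[0,1]$, the algorithm of [KLM84] leaves an empty volume of order $n^{1-1/d}$ in unit bins, up to logarithmic factors. The empty area in a unit strip has order $\sqrt n$ [CS93]. Our container grows in every direction. For $d=2$, classical shelf packing, cf. [MM68], leaves an empty area of at most $\sqrt n\,\lambda^{O(1)}$. We know of no earlier determination of the optimal waste in this regime, or of the range in which (3) and (4) succeed.

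### 1.3 Our contributions

For model (1) with fixed $d\ge2$ and $r>1$ we obtain the following thresholds. Here $\lambda^{\pm C}$ denotes a factor between $\lambda^{-C}$ and $\lambda^C$.

| Property of OPP$(n,e)$ | Holds w.h.p. precisely up to waste |
|---|---|
| The instance is infeasible | $n^{-2/d}\lambda^{\pm C}$ |
| A bar LP proves this, with or without probing | $\exp(-n^{1/d}\lambda^{\pm C})$ |
| Some conservative scales prove this | $\exp(-n^{1/d}\lambda^{\pm C})$ |
| A slice LP proves this | $\exp(-n^{1-1/d}\lambda^{\pm C})$ |

In particular, for $d=2$ the $n$ rectangles fit into a square with only polylogarithmic empty area.

Section 2 proves the lower bound on the waste, and a bound for guillotine packings which is polynomially larger when $d\ge3$. Section 3 gives a matching construction. Section 4 treats the relaxations.

## 2 Lower Bounds on the Waste

### 2.1 General packings

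**Theorem 1.** *There is a constant $C$ such that w.h.p. OPP$(n,e)$ is infeasible for all $e\le n^{-2/d}\lambda^{-C}$.*

*Idea of the proof.* We sort the packings into about $n^n$ types. For two packings of the same type, the lengths of one and the cross-sections of the other have an almost fixed scalar product. This forces the size vectors of each type into a set of small volume.

We use the Blaschke–Santaló inequality [San49]. If $H\subset\mathbb R^N$ is an origin-symmetric convex body with polar $H^\circ$, then $\operatorname{vol}H\cdot\operatorname{vol}H^\circ$ is at most the squared volume of the unit ball. In particular it is at most $(18/N)^N$.

By monotonicity it suffices to treat $e=n^{-2/d}\lambda^{-C}$. Consider a packing of typical items, and round $W$ up to a multiple of $n^{-3}$. The empty volume is $O(en)$.

The integer hyperplanes cut $[0,W]^d$ into $O(n)$ *tiles*. Let a tile $T$ meet the interiors of $q_T$ items. For each axis, clip the projections of these items to the projection of $T$. List the $2q_T$ endpoints in increasing order, with upper endpoints before lower ones in case of ties. They cut the projection of $T$ into $2q_T+1$ *pieces*. For a piece of length $g\ge0$, let $\hat g$ be the least power of two with $\hat g\ge g+n^{-d-3}$.

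The *type* of the packing consists of $W$, the set of tiles met by each item, all the lists (as sequences of labelled endpoints), and all the numbers $\hat g$.

**Lemma 2.** *There are at most $n^n\lambda^{O(n)}$ types.*

*Proof.* There are $O(n^4)$ values of $W$. For each item there are $O(n\lambda^d)$ possible sets of tiles. Moreover,
$$\sum_Tq_T\le\sum_i\prod_k(w_i^k+2)=O(n+V)=O(n).$$
So there are $O(n)$ pieces, each with $O(\lambda)$ possible values of $\hat g$.

It remains to bound the number of lists, which is at most $\prod_T((2q_T)!)^d$. Write $q_T=q_T'+q_T''$, where $q_T''$ counts items with a side shorter than $1/\lambda$. All sides of such an item are below 1, so $\sum_Tq_T''\le2^dn/\lambda$. Every other item meeting $T$ contains a cube of side $1/\lambda$ that meets $T$, so $q_T'\le(3\lambda)^d$. Therefore
$$\prod_T(2q_T)!\le\prod_T(2q_T')!\,(2n)^{2q_T''}\le\lambda^{O(n)}.\qquad\square$$

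For $w\in\mathbb R_{>0}^{dn}$, define the vector of cross-sections $c(w)$ by $c(w)_i^k=\prod_{l\ne k}w_i^l$.

**Lemma 3.** *If $w$ and $\bar w$ have packings of the same type, then $\langle w,c(\bar w)\rangle=dW^d+O(en)$.*

*Proof.* Call a product of $d$ pieces of one tile a *brick*. A brick *belongs* to item $i$ if each of its pieces lies between the two endpoints of $i$ in the corresponding list. This depends only on the type. By the tie-breaking rule, no brick belongs to two items.

Fix an axis $k$. Give each brick a mixed volume by taking its length along $k$ from the first packing and its other lengths from the second. The mixed volumes of all bricks sum to $W^d$. The tiles met by item $i$ form a product set, so the mixed volumes of its bricks sum to $w_i^kc(\bar w)_i^k$.

The mixed volume of any brick is at most the product of its numbers $\hat g$. This is at most $2^d$ times its volume in the first packing, plus $4^dn^{-d-3}$. There are $O(n^{d+1})$ bricks. Hence the bricks belonging to no item have total mixed volume $O(en)$. Now sum over $k$. $\square$

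*Proof of Theorem 1.* Fix a type, and let $X\subset\mathbb R^{dn}$ be the set of typical size vectors with a packing of this type. It is bounded, and it is measurable because having such a packing is a semialgebraic condition. Suppose $\operatorname{vol}X>0$ and fix $w^0\in X$. By Lemma 3,
$$|\langle w-w^0,\ c(\bar w)-c(w^0)\rangle|=O(en)\qquad(w,\bar w\in X).$$
Let $H$ be the convex hull of $\pm(X-w^0)$. Then $c(X)-c(w^0)\subseteq O(en)H^\circ$, so
$$\operatorname{vol}X\cdot\operatorname{vol}c(X)\le(O(e))^{dn}.$$

The map $c$ is injective, since it is an invertible linear map in logarithmic coordinates. Its Jacobian has absolute value $\prod_i(d-1)v_i^{d-2}$, which is at least $\exp(-2dn)$ on $X$ by (2). Thus $\operatorname{vol}X\le(O(e))^{dn/2}$.

The density of $w$ is at most $\kappa^n$. By Lemma 2, the probability that the items are typical and can be packed is at most
$$n^n\lambda^{O(n)}e^{dn/2}=\lambda^{(O(1)-Cd/2)n}.$$
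The $O(1)$ does not depend on $C$, so this tends to zero for large $C$. $\square$

### 2.2 Guillotine packings

A packing is *guillotine* if its items can be separated by recursive axis-parallel cuts that avoid their interiors. Shelf and staged packings are of this kind.

**Theorem 4.** *There is a constant $C$ such that w.h.p. OPP$(n,e)$ has no guillotine packing for any $e\le n^{-1/(d-1)}\lambda^{-C}$.*

*Proof.* Take $e=n^{-1/(d-1)}\lambda^{-C}$ and typical items. A guillotine packing gives an ordered binary tree whose leaves are the items and whose inner nodes are labelled by axes. Assign to a node with label $k$ the box whose $k$-th size is the sum of its children's $k$-th sizes, and whose other sizes are the corresponding maxima. The root box fits into the container. The *loss* of a node is its volume minus the volumes of its children. The losses sum to $O(en)$.

At each inner node and for each axis other than its label, let $D$ be the difference of the children's sizes. There are $N=(d-1)(n-1)$ such differences. Let $\sigma$ be the minimum of 1 and the sides of the two consecutive leaves separated at the node. The loss of the node is at least $\sigma^{d-1}|D|$. Each leaf is used in this way at most twice, so the product of all $\sigma$ is at least $\exp(-O(n))$ by (2).

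Let $\hat D$ be the least power of two with $\hat D\ge|D|+e$. Then $\sum\sigma^{d-1}\hat D=O(en)$, and the inequality of means gives $\prod\hat D\le\exp(O(n))\,e^N$.

There are $n^n\lambda^{O(n)}$ choices for the labelled tree, the signs of the $D$, and the $\hat D$. Given these, the $D$ are linear forms in $w$ with integer coefficients. They are linearly independent. Indeed, for each axis, induction shows that the differences within a subtree, together with the size of its root, are independent.

Complete these forms by coordinates of $w$ to a nonsingular integer matrix. Its determinant has absolute value at least 1, so the admissible $w$ have volume at most $\lambda^{dn}\prod2\hat D$. The total probability is at most $n^n\lambda^{O(n)}e^N=n\lambda^{O(n)-CN}$, which tends to zero for large $C$. $\square$

## 3 A Matching Construction

**Theorem 5.** *There is a constant $C$ such that w.h.p. OPP$(n,e)$ is feasible for all $e\ge n^{-2/d}\lambda^C$.*

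*Idea of the proof.* We group items whose sizes agree within $\varepsilon\approx n^{-1/d}$. In a straight grid they would waste about $\varepsilon$ each. In a slightly sheared grid they waste only about $\varepsilon^2$. We surround each sheared grid by a thin skin of other items, chosen so that the whole becomes a cube. Items not needed for skins are packed in later rounds.

Near-lattice layouts with small holes were used by Tao [Tao22] and McClenagan [McC22] for decreasing sequences of squares and cubes. We need a layout that tolerates arbitrary small size errors and has a flat boundary. The organization in rounds resembles iterative absorption, cf. [BGK+20].

To find the skins we use the following form of [FKNP21, Theorem 1.1]. Its hypothesis bounds the fractional expectation-threshold of that paper by $q$.

**Spread theorem.** *There is an absolute constant $C_0$ with the following property. Let $\mathbf S$ be a random $N$-element subset of a finite set $Y$, $N\ge2$, with $\Pr(T\subseteq\mathbf S)\le q^{|T|}$ for all $T\subseteq Y$. Retain each element of $Y$ independently with probability at least $C_0q\ln N$. Then, with probability at least $1/2$, the retained elements contain a possible value of $\mathbf S$.*

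In this section, $t=\lceil\lambda^2\rceil$ and $h=t^3$.

### 3.1 Sheared grids

For each axis $k$, let $0=P_k(0)<\dots<P_k(m_k)=\ell$, where $m_k\le2h$ and all steps $P_k(m+1)-P_k(m)$ lie in $[\sigma,\lambda]$. A *site* is an integer vector $z$ with $0\le z_k<m_k$ for all $k$. Its *nominal sizes* are $P_k(z_k+1)-P_k(z_k)$. Let $\mathbf1_k$ be the $k$-th unit vector.

Let $A$ be the antisymmetric $d\times d$ matrix with $A_{kl}=2^l$ for $k<l$. Given $\omega>0$, define *target positions* of the faces by
$$p_k^*(z)=\begin{cases}P_k(z_k)+2\omega(Az)_k&\text{if }0<z_k<m_k\quad\text{(inner faces)},\\P_k(z_k)&\text{if }z_k\in\{0,m_k\}\quad\text{(walls)}.\end{cases}$$
A *frame* is a choice of positions $p_k(z)$ that equal their targets on the walls and are within $\omega$ of them elsewhere. The *slot* of site $z$ is
$$\prod_k\,[\,p_k(z),\ p_k(z+\mathbf1_k)\,].$$
Put $\Delta=d2^{d+3}h\omega$. Then $|p_k(z)-P_k(z_k)|\le\Delta/2$, so slot sizes are within $\Delta$ of nominal sizes.

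**Lemma 6.** *If $\Delta<\sigma$, the slots of every frame form a packing in $[0,\ell]^d$ with empty volume $O(h^d\Delta^2\lambda^{d-2})$.*

*Proof.* Along each line of sites the faces increase from $0$ to $\ell$, which gives containment. Take sites $z\ne z'$ and put $y=z'-z$. If $|y_k|\ge2$ for some $k$, the slots are separated along $k$ by at least $\sigma-\Delta$. If $y=\pm\mathbf1_k$, they lie on opposite sides of a common hyperplane.

Otherwise $y\in\{0,\pm1\}^d$ has at least two nonzero entries. For the first nonzero index $k$ we have $(Ay)_k=\sum_{l>k}2^ly_l\ne0$. The integers $y_k(Ay)_k$ sum to zero by antisymmetry, so one of them is at least 1. For that $k$ we may assume $y_k=1$, exchanging $z$ and $z'$ if necessary. Since $A_{kk}=0$,
$$p_k(z')-p_k(z+\mathbf1_k)\ge2\omega(Ay)_k-2\omega\ge0.$$
So the slots have disjoint interiors.

Write each slot size as its nominal size plus a deviation, and expand the sum of the slot volumes. The terms without deviations sum to $\ell^d$. The terms with exactly one deviation cancel. Indeed, the deviations along axis $k$ sum to zero on each line parallel to that axis, while the other nominal sizes are constant on it. The remaining terms are $O(\Delta^2\lambda^{d-2})$ per site. $\square$

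### 3.2 Rounds and blocks

Fix a nonrandom $W\in[n^{1/d}/2,\,2n^{1/d}]$. Call the numbers $W,W/2,W/4,\dots$, and cubes with such sides, *dyadic*. We shall prove:

> $(*)$ With probability at least $1-n^{-10}$, all items can be packed into dyadic cubes of total volume at most $V+n^{1-2/d}\lambda^{O(1)}$.

Let $\delta\in(n^{-2}/2,n^{-2}]$ be dyadic. The *rounded size* of an item is obtained by rounding each side up to a multiple of $\delta$.

For now, let the number of items be Poisson with mean $n$. Give item $i$ a *mark* $u_i$, uniform on $(0,n\exp(-v_i))$. By (1), the pairs $(w_i,u_i)$ form a Poisson process of constant intensity $\kappa$ on
$$\{(x,u):\ x\in\Gamma,\ 0<u<n\exp(-v(x))\}.\tag{5}$$

Round $j$ has parameters
$$M=2^{dj},\qquad\varepsilon=h2^{-j},\qquad\omega=3h\varepsilon,\qquad\beta=h^3\varepsilon.$$
We start with the largest $j$ such that $M\le n$, and decrease $j$ as long as $\beta\le\lambda^{-d}$. Thus $\varepsilon\ge n^{-1/d}$ and $\Delta=O(\beta/h)$ in every round.

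An item is *pending* in a round if it is unpacked and has mark at least $M$. It then has volume at most $\ln(n/M)$. The *helpers* of the round are the items with marks in $[M/4,M/2)$. Earlier rounds inspect only marks at least $2^dM/4\ge M$. Hence the helpers are independent of the earlier rounds and of the pending items.

Divide the space of sizes into the half-open *cells* of the grid $\varepsilon\mathbb Z^d$. Each round will leave fewer than $(2h)^d$ pending items in each cell. A cell consists of $2^d$ cells of the preceding round. Its number of items with marks in $[M,2^dM)$ is Poisson with mean $O(M\varepsilon^d)=O(h^d)$. Therefore, except with probability $O(n^{-19})$, every round starts with $O(h^d)$ pending items per cell.

Consider a cell containing a pending item. We choose its layout in three steps.

**Core size.** Put $\varphi(x)=r\min_kx_k-\max_kx_k$. The upper corner $a$ of the cell satisfies $\varphi(a)\ge-\varepsilon$. If $\varphi(a)<2\beta$, call the cell *shallow* and add $3\beta/(r-1)$ to every coordinate of $a$. For this round only, enlarge the pending items of a shallow cell by the same amount.

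Now $\varphi(a)\ge2\beta$. With $\sigma=\min_ka_k$ we get $\sigma\ge2\beta/(r-1)>\Delta$. All $a_k$ lie in the interval $[\sigma,r\sigma-\beta]$, whose length is at least $(r-1)\sigma/2$.

**Grid.** Take a dyadic $\ell\in[h\sigma,2h\sigma)$. It is a multiple of $\delta$. For each $k$, choose a subinterval of $[\sigma,r\sigma-\beta]$ of length $3r\sigma/t$ containing $a_k$. Choose an integer $h_k$ such that
$$b_k=(\ell-h_ka_k)/(2t)$$
lies in its middle third. This is possible because consecutive values differ by $a_k/(2t)\le r\sigma/t$. We have $h_k=\Theta(h)$.

For a parameter $\theta_k\in[0,\sigma/t]$, let $P_k$ consist of $t$ steps $b_k+\theta_k$, then $h_k$ steps $a_k$, then $t$ steps $b_k-\theta_k$. All steps lie in the chosen subinterval and sum to $\ell$. Hence $m_k\le\ell/\sigma<2h$, and Lemma 6 applies. Sites with $t\le z_k<t+h_k$ for all $k$ form the *core*. The other $O(th^{d-1})$ sites form the *skin*.

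**Blocks.** Split the pending items of the cell into as many groups of $\prod_kh_k$ items as possible. There are $O(1)$ groups, and fewer than $(2h)^d$ items remain. Each group forms a *block*. A block gets its own cube of side $\ell$ and its own parameters $\theta_k$. Its items are assigned to the core sites arbitrarily.

### 3.3 Filling the skins

The *window* of a skin site $z$ is the set of $y\in(\delta\mathbb Z)^d$ with
$$|y_k-(p_k^*(z+\mathbf1_k)-p_k^*(z))|\le2\omega\quad\text{for all }k.$$

Suppose the rounded size of $x$ lies in a window. Then $x$ is within $2\Delta$ of the nominal sizes, so $\varphi(x)\ge\beta-2(r+1)\Delta>0$ and $x\in\Gamma$. Also $x_k=a_k(1+O(1/t))$, whence
$$v(x)\le\ln(n/M)+O(\beta\lambda^{d-1})+O(\lambda/t)\le\ln(2n/M).$$
By (5), helpers have their full intensity $\kappa M/4$ at $x$. Thus, for the vectors $y$ that lie in windows, the numbers of helpers with rounded size $y$ are independent Poisson variables with mean
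$$\kappa M\delta^d/4=\Theta\big(h^{2d}(\delta/\omega)^d\big).\tag{6}$$

We first make sure that no size is requested too often.

**Lemma 7.** *The parameters $\theta_k$ can be chosen, without inspecting the helpers, so that each $y$ lies in at most $G=\Theta(th^{2d-1})$ windows of the round.*

*Proof.* Choose all parameters independently and uniformly, and fix $y$. A block can have a window containing $y$ only if $\sigma=\Theta(y_1)$ and $|a_k-y_k|=O(y_1/t)$ for all $k$.

Consider skin sites whose index is outside the core range for exactly a given set of $m\ge1$ axes. On every other axis the window is centred at $a_k$, so we need $|a_k-y_k|\le2\omega$. The vectors $a$ lie on two translates of $\varepsilon\mathbb Z^d$. Hence the number of relevant blocks is
$$O\big((\omega/\varepsilon)^{d-m}(y_1/(t\varepsilon))^m\big).$$
Each has $O(t^mh^{d-m})$ such sites. On each of the $m$ given axes the centre of the window is a constant plus or minus $\theta_k$. So a window contains $y$ with probability $O((\omega t/y_1)^m)$.

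Since $\omega/\varepsilon=3h$, the product of the three bounds is $O(t^mh^{2d-m})=O(th^{2d-1})$. The blocks contribute independently, each at most $O(th^{d-1})$. By Chernoff's inequality, a suitable $G=\Theta(th^{2d-1})$ is exceeded with probability at most $\exp(-h^d)$. There are only $n^{O(1)}$ relevant vectors $y$. $\square$

**Lemma 8.** *Except with probability $n^{O(1)}2^{-t}$, all blocks of the round have frames in which the core slots have the rounded sizes of their items, and the skin slots have the rounded sizes of distinct helpers.*

*Proof.* For each $y$ in a window, distribute the helpers with rounded size $y$ independently and uniformly among $Gt$ urns. Give $t$ of these urns, numbered $1,\dots,t$, to each window containing $y$. By (6) and $h=t^3$, the urns are nonempty independently, each with probability
$$\Theta\big(t(\delta/\omega)^d\big).\tag{7}$$

Fix a block. We construct a random frame with all positions in $\delta\mathbb Z$. In each line of core sites, put the first face within $\delta$ of its target. Place the following faces according to the rounded sizes of the assigned items. These sizes are within $\varepsilon$ of $a_k$, so all errors are at most $\delta+2h\varepsilon\le\omega$. Choose every other inner face independently and uniformly among the multiples of $\delta$ within $\omega$ of its target. There are at least $\omega/\delta$ choices for each.

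On every axis-parallel line, the skin sites form runs of length at least $t$. The two end faces of a run are fixed and its other faces are random. Prescribe the lengths of $m$ slots in a run.

- If some length remains unprescribed, reveal the faces from both ends towards that slot. Each prescribed length determines a new face, so the probability is at most $(\delta/\omega)^m$.
- If all lengths are prescribed, then $m\ge t$. The probability is at most $(\delta/\omega)^{m-1}\le(2\delta/\omega)^m$, because $\omega/\delta\le2n^2\le2^t$.

Different runs, including runs along different axes, are independent. Hence the random set
$$\mathbf S=\{(z,\ \text{size of the slot of }z):\ z\text{ a skin site}\}$$
satisfies the hypothesis of the spread theorem with $q=(2\delta/\omega)^d$ and $N\le(2h)^d$.

Fix an urn number, and retain $(z,y)$ if the corresponding urn is nonempty. Since $\ln N=o(t)$, the probability (7) exceeds $C_0q\ln N$. So the block can be completed from these urns with probability at least $1/2$. The $t$ urn numbers give independent trials. Different windows use different urns, and there are $n^{O(1)}$ blocks. $\square$

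*Proof of Theorem 5.* Run all rounds, using Lemmas 6–8. Except with probability $O(n^{-19})$, all rounds succeed, all sides are at most $\lambda$, and each cell of the last round contains $O(h^d)$ items with mark below the last $M$. The last round has $\lambda^{O(1)}$ cells meeting $[0,\lambda]^d$, so $\lambda^{O(1)}$ items remain. Give each its own dyadic cube of side in $[\lambda,2\lambda)$.

Now condition on having exactly $n$ items. This multiplies the failure probability by $O(\sqrt n)$. The empty volume has the following sources.

- A round has $O((\lambda/\varepsilon)^d)$ blocks. By Lemma 6, the space outside their slots is at most $\varepsilon^{2-d}\lambda^{O(1)}$.
- Shallow cells lie in the slabs $|rx_k-x_l|=O(\beta)$. So a round has $O(\beta\lambda^{d-1}\varepsilon^{-d})$ of them. Enlargement costs $O(h^d\beta\lambda^{d-1})$ in each, again at most $\varepsilon^{2-d}\lambda^{O(1)}$ in total.
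- Rounding costs $O(n\delta\lambda^{d-1})$, and the remaining items cost $\lambda^{O(1)}$.

There are $O(\lambda)$ rounds and $\varepsilon^{2-d}\le n^{1-2/d}$. This proves $(*)$.

W.h.p. the conclusion of $(*)$ holds simultaneously for all admissible $W$ that are multiples of $n^{-2}$. Take the least such $W$ for which $W^d$ is at least the volume bound in $(*)$. Dyadic cubes of total volume at most $W^d$ fit into the cube of side $W$: insert them in decreasing order into free cells of the corresponding dyadic subdivision. The waste is at most $n^{-2/d}\lambda^{O(1)}$. $\square$

## 4 1D Relaxations and Conservative Scales

**Theorem 9.** *There is a constant $C$ such that w.h.p. the following holds for every set $K$ of $j$ axes, $1\le j<d$.*

*(a) LP$(K)$ is infeasible for all $e\le\exp(-n^{j/d}\lambda^C)$.*

*(b) LP$(K)$ is feasible for all $e\ge\exp(-n^{j/d}\lambda^{-C})$, even if any one pair of items is forbidden to share a pattern.*

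Feasibility of (3) is preserved when $W$ grows, so we may assume $e\le1/2$. We assume that the items are typical and put
$$B_0=n^{j/d},\quad\Lambda=\lambda^d,\quad\gamma=\lambda^{-4d},\quad\mu=\frac{B_0\gamma^4}{10\Lambda},\quad\zeta=\exp(-\mu/10).$$
Then $B_0/2\le B\le4B_0$ and $s_i,c_i,v_i\le\Lambda$. Note that $B_0\le n^{1-1/d}$.

### 4.1 Nearly full patterns

Subset sums of independent random numbers are known to be exponentially dense [Lue98]. We need this simultaneously for all large sets of items. We use characteristic functions, as is customary for number partitioning, cf. [BCP01].

**Lemma 10.** *W.h.p., for every $R\subseteq I$ with $|R|\ge\gamma n/2$ and every $\tau\in[B_0/4,4B_0]$, some $S\subseteq R$ satisfies $\tau-\zeta\le s(S)\le\tau$.*

*Proof.* Let $\|\cdot\|$ be the distance to the nearest integer. We first show that w.h.p.
$$\#\{i:\ \|\xi s_i\|\le\gamma^2\min(1,\xi)\}\le\gamma n/10\qquad\text{for all }0<\xi\le\zeta^{-4}.\tag{8}$$

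Given the shape of item $i$, the number $s_i$ is $v_i^{j/d}$ times a factor in $[r^{-d},r^d]$. So it has a unimodal density bounded by a constant, and $\xi s_i$ modulo 1 has density at most $1+O(1/\xi)$. Hence $\|\xi s_i\|\le2\gamma^2\min(1,\xi)$ has probability $O(\gamma^2)$. By Chernoff's inequality, this happens for more than $\gamma n/10$ items with probability at most $\exp(-\gamma n/10)$.

Take a union bound over a grid of mesh $1/n$ in $[1/(2\Lambda),\zeta^{-4}]$, which has $\exp(O(B_0))$ points. Since $s_i\le\Lambda$, this gives (8) on the whole interval. For all $\xi\le1/(2\Lambda)$, the condition in (8) just says $s_i\le\gamma^2$. This proves (8).

Now fix items satisfying (8), and take $R_1\subseteq R$ with $|R_1|=\lceil\gamma n/4\rceil$. Select each item of $R_1$ independently with probability $p=B_0/(20\Lambda|R_1|)\le1/2$. Let $Z$ be the sum of the selected $s_i$. For $|\xi|\le\zeta^{-4}$, the function $\psi(\xi)=\mathbb E\exp(2\pi\mathrm i\xi Z)$ satisfies
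$$|\psi(\xi)|=\prod_{i\in R_1}\big(1-4p(1-p)\sin^2(\pi\xi s_i)\big)^{1/2}\le\exp\Big(-4p\sum_{i\in R_1}\|\xi s_i\|^2\Big)\le\exp(-\mu\min(1,\xi^2)).$$

Add to $Z$ three independent variables, each uniform on $[0,\zeta/3]$. By Fourier inversion, the density $g$ of the sum satisfies
$$|g'|\le2\pi\int|\xi|\,|\psi(\xi)|\min(1,|\zeta\xi|^{-3})\,d\xi=O\big(1/\mu+\zeta^{-8}\exp(-\mu)+\zeta\big)=O(1/\mu).$$
The sum has mean at most $B_0/20+\zeta$ and variance at most $B_0\Lambda$. By Chebyshev's inequality, $g(x_0)=\Omega((B_0\Lambda)^{-1/2})$ at some $x_0\in[0,B_0/10]$. This is much larger than $\Lambda/\mu$, so $g>0$ on $[x_0,x_0+\Lambda]$. Consequently, for every $x$ in this interval, $R_1$ has a subset sum in $[x-\zeta,x]$.

By (8), at least $\gamma n/10$ items of $R\setminus R_1$ have $s_i>\gamma^2$. Their total size exceeds $4B_0$. Subtract them from $\tau$ one at a time until the remainder lies in $[x_0,x_0+\Lambda]$, and complete from $R_1$. $\square$

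### 4.2 The LP relaxations and probing

The next lemma says that a dual solution can raise some sizes only by lowering others much more. Write $y^+=\max(y,0)$ and $y^-=\max(-y,0)$. Fix a pair $F$ of items, and call a pattern *allowed* if it does not contain both.

**Lemma 11.** *Assume the conclusion of Lemma 10. Let $\pi\ge0$ satisfy $\pi(S)\le B-\zeta$ for all allowed patterns, and put $y=\pi-s$. Then*
$$\sum_iy_i^+\le\lambda^{-2d}\sum_ic_iy_i^-.$$

*Proof.* Every allowed pattern with $s(S)\ge B-\zeta$ has $y(S)\le0$. Let $R$ consist of the $\lceil\gamma n\rceil$ items with the largest ratios $y_i/s_i$, and let $-\rho$ be the least ratio in $R$. Lemma 10 gives such a pattern inside $R\setminus F$, so $\rho\ge0$. In particular, all items with $y_i>0$ lie in $R$.

Split these items into $O(\gamma n\Lambda/B)$ groups, each with at most $B/(2\Lambda)$ items and none containing $F$. For a group $T$, apply Lemma 10 to $R\setminus(T\cup F)$ and $\tau=B-s(T)$. The resulting set $S$ satisfies
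$$y(T)\le-y(S)\le\rho B.$$
Thus $\sum_iy_i^+=O(\gamma\Lambda\rho n)$. On the other hand,
$$\sum_ic_iy_i^-\ge\rho\sum_{i\notin R}v_i\ge\rho n/4.$$
Since $\gamma\Lambda=\lambda^{-3d}$, the claim follows. $\square$

*Proof of Theorem 9.* (b) We have $\zeta=\exp(-B_0\lambda^{-9d}/100)$, so it suffices to treat $e=\zeta$. Subsets of allowed patterns are allowed, so the equations in (3) may be relaxed to "$\ge$". If the LP is infeasible, duality and scaling give $\pi$ as in Lemma 11 with
$$\sum_ic_i\pi_i>(1-\zeta/B)W^d\ge V.$$
But Lemma 11 gives $\sum_ic_i\pi_i\le V+\Lambda\sum_iy_i^+-\sum_ic_iy_i^-\le V$, a contradiction.

(a) Take $e=\exp(-B_0\lambda^C)$ and suppose that (3) is feasible. Add the empty pattern so that $\sum_Sx_S=W^{d-j}$, and draw $S$ with probability $x_S/W^{d-j}$. Then
$$\mathbb E(B-s(S))=eB,\qquad\mathbb E|S|=\sum_ic_i/W^{d-j}=O(B_0\Lambda).$$
By Markov's inequality, some pattern has $B-s(S)\le3eB$ and $|S|=O(B_0\Lambda)$. For this pattern,
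$$|V-s(S)^{d/j}|=O(en).\tag{9}$$
Fix a set $S$ of this cardinality and condition on all items except one outside $S$. The conditional density of $V$ is at most 1, so (9) has probability $O(en)$. There are $\exp(O(B_0\lambda^{d+1}))$ such sets. A union bound completes the proof when $C>d+1$. $\square$

### 4.3 Conservative scales

**Theorem 12.** *There is a constant $C$ such that w.h.p. some conservative scales violate (4) whenever $e\le\exp(-n^{1/d}\lambda^C)$, and none do whenever $e\ge\exp(-n^{1/d}\lambda^{-C})$.*

*Proof.* For the first statement, combine the dual solution of an infeasible bar LP with the original sizes on the other axes.

For the second, take $j=1$ and $e=\zeta$. This suffices, because a scale for a container side $W'>W$, multiplied by $W/W'$, is a scale for $W$. The left side of (4) is multilinear. So we may assume that each $\pi^k$ is a vertex of the polytope of scales for axis $k$.

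We claim that a vertex $\pi$ either equals $W\mathbf1_i$ for some item $i$, or has all entries at most $3\lambda$. Let $\pi_i>0$. If every pattern with $\pi(S)=W$ contains $i$, then all constraints tight at $\pi$ are tight at $W\mathbf1_i$, so $\pi=W\mathbf1_i$.

Otherwise some pattern $S\not\ni i$ has $\pi(S)=W$. Then $S\cup\{i\}$ is not a pattern, so $w^k(S)>W-\lambda$. Hence $S$ contains at least $W/(3\lambda)$ disjoint groups of length in $[\lambda,2\lambda)$. Replacing any group $T$ by $i$ gives a pattern, so $\pi_i\le\pi(T)$. Summing over the groups gives $\pi_i\le3\lambda$.

If some $\pi^k$ equals $W\mathbf1_i$, then (4) holds because all entries of a scale are at most $W$. Otherwise multiply all scales by $1-\zeta/W$. For the new vectors put $y^k=\pi^k-w^k$, and write $c_i^k=v_i/w_i^k$. Then
$$\prod_k\pi_i^k\le\prod_k\min(\pi_i^k,w_i^k)+(3\lambda)^{d-1}\sum_k(y_i^k)^+\le v_i+\sum_k\Big((3\lambda)^{d-1}(y_i^k)^+-\frac1dc_i^k(y_i^k)^-\Big).$$
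The last step averages the bounds $\prod_l\min(\pi_i^l,w_i^l)\le v_i-c_i^k(y_i^k)^-$ over $k$.

By Lemma 11, the sum over $i$ is at most $V$. For the original scales it is therefore at most $V(1-\zeta/W)^{-d}\le V/(1-\zeta)=W^d$. $\square$

By Theorem 9(b), probing never makes a first permanent fixing in the range where the bar LPs remain feasible with one forbidden pair. Together with Theorems 1 and 12, we obtain:

**Corollary 13.** *There is a constant $C$ such that w.h.p., for all $e$ with*
$$\exp(-n^{1/d}\lambda^{-C})\le e\le n^{-2/d}\lambda^{-C},$$
*the instance OPP$(n,e)$ is infeasible, but neither any LP$(K)$, nor probing on the bar LPs, nor the volume bound (4) proves it. For $d\ge3$ and $e=\exp(-\sqrt n)$, w.h.p. every bar LP is infeasible and every slice LP is feasible.*

## 5 Conclusions

For the continuous generator with $r>1$, both explanations considered in [BKRS09] hold asymptotically. At any fixed positive waste the instances become feasible. The bounds also lose their power long before feasibility sets in.

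In 3D, the slice LP reaches waste $\exp(-n^{2/3+o(1)})$ and the bar LP reaches $\exp(-n^{1/3+o(1)})$. This agrees with the observed ranking of the two relaxations, which are incomparable in general. Probing and optimal conservative scales do not change the bar exponent. A perfect bound would reach $n^{-2/3+o(1)}$, and no valid bound can go further. Guillotine packings need waste at least $n^{-1/2-o(1)}$.

The logarithmic factors in our proofs are large, so the theorems give no numerical predictions for $n\le100$. Theorem 5 is an existence result, and we claim no polynomial running time. We have not treated cubic items ($r=1$), integer rounding, the integer non-preemptive relaxation, or branching beyond probing. It remains open whether a polynomial-time bound can prove infeasibility w.h.p. at waste $n^{-c}$ for some constant $c$.
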